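# A SHORT PROOF THAT LIMIT POINTS OF THE RIEMANNIAN NONMONOTONE LINE-SEARCH ARE STATIONARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iannazzo and Porcelli proved that the nonmonotone Armijo line-search on a Riemannian manifold has only stationary limit points. They assume a globally defined retraction, trial step-lengths in a fixed compact interval of positive numbers, gradient-related descent directions that vanish at stationary limit points, and a compact level set. We give a short, self-contained proof of their theorem, based on one lemma about a single step of the method. The proof does not use the compact level set, and it needs only a continuously differentiable cost function.

*Keywords:* Riemannian optimization; nonmonotone line-search; gradient-related directions; global convergence; Barzilai-Borwein algorithm.

## 1. Introduction

The nonmonotone line-search of Grippo, Lampariello and Lucidi [4] compares the cost at a trial point with the largest of the last $M$ costs. It is the usual safeguard for the Barzilai-Borwein (BB) method, whose steps may increase the cost. Iannazzo and Porcelli [5] carried both techniques over to the problem

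$$\min_{x\in\mathcal M} f(x), \tag{1.1}$$

where $\mathcal M$ is a Riemannian manifold. Their main result [5, Theorem 3.1] gives conditions under which every limit point of the iterates is stationary.

The difficulty is that a good step need not lower the maximum of the last $M$ costs. The two standard proofs deal with this by first studying the iterates at which a maximum is attained.

The proof of [4] runs an induction backwards from these iterates, using uniform continuity to show jointly that the steps vanish and that the costs converge. Recent versions appear in [7] and [8, Lemma 3.7].

The proof of [5], which follows [3], has four stages. An induction gives a decrease estimate for the maxima over blocks of $M$ iterations. Stationarity is then proved along the predecessors of the block maximizers, by applying the mean value theorem to rejected steps. A second induction, based on the compact level set, extends this to shifted index sets. Finally, finitely many shifts are used to cover the sequence.

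Our proof starts from an arbitrary limit point $y$. Let $L$ be the limit of the maximum of the last $M$ costs. One step of the method leads from $y$ to a limit point $z$, and

$$z=y\ \text{ if $y$ is stationary},\qquad f(z)<L\ \text{ otherwise}.$$

A nonstationary limit point would thus be followed by $M$ limit points of cost below $L$, although the largest of these costs must equal $L$. The argument needs no blocks, maximizing indices, covering argument, mean value theorem or uniform continuity. It also shows that the compactness assumption of [5] can be dropped.

Several ingredients have precedents. The identity $z=y$ at a stationary point occurs in the proof of [5, Lemma 3.4]. Choosing one backtracking exponent at the limit point and using it at nearby iterates is a classical device for the monotone Armijo rule, see [10]. Taking limits of successors is familiar from Zangwill's convergence theory [11].

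Stationarity without bounded iterates is also known for some Euclidean methods that use the rule of [4]. These include the projected gradient method (Olikier and Waldspurger [9]), a subgradient method [2] and the proximal gradient method [6]. The closest argument is that of [9], which, as we recall it, also carries a gap below $L$ forward through the memory window, so we do not claim that idea as new. In these three works the acceptance test controls the squared length of the step, a bound that the hypotheses of [5] do not provide. Our contribution is to reduce the theorem of [5] to the alternative displayed above, which requires no such estimate.

Section 2 fixes the notation and Section 3 contains the proof. Section 4 applies the theorem to the BB method, and Section 5 concludes.

## 2. Preliminaries on Riemannian optimization

We use the notation of [1, 5]. The manifold $\mathcal M$ is finite-dimensional, with tangent bundle $T\mathcal M$ and metric $\langle\cdot,\cdot\rangle_x$ on $T_x\mathcal M$. The Riemannian gradient $g(x)$ of a $C^1$ function $f$ is defined by $\langle g(x),v\rangle_x=Df(x)[v]$ for $v\in T_x\mathcal M$. The point $x$ is *stationary* if $g(x)=0$. A *retraction* is a smooth map $R:T\mathcal M\to\mathcal M$ whose restriction $R_x$ to $T_x\mathcal M$ satisfies $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$.

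Index sets $K$ are always infinite, and limits of tangent vectors are taken in $T\mathcal M$. If $x_k\to y$ and the vectors $v_k\in T_{x_k}\mathcal M$ have bounded norms, then a subsequence of $\{v_k\}$ converges to a vector of $T_y\mathcal M$. This is the Bolzano-Weierstrass theorem in a chart around $y$.

If $\langle g(x),v\rangle_x<0$ and $\gamma\in(0,1)$, then

$$f(R_x(tv))<f(x)+\gamma t\langle g(x),v\rangle_x\qquad\text{for all sufficiently small } t>0. \tag{2.1}$$

Indeed, the two sides agree at $t=0$, and their derivatives there are $\langle g(x),v\rangle_x<\gamma\langle g(x),v\rangle_x$.

## 3. Nonmonotone line-search in Riemannian optimization

Given iterates $x_0,x_1,\ldots$ and an integer $M\geqslant1$, write $g_k=g(x_k)$ and

$$F_k=\max_{1\leqslant j\leqslant\min\{k+1,M\}}f(x_{k+1-j}).$$

The following statement is [5, Theorem 3.1], with $f$ of class $C^1$ and without the assumption that $\{x\in\mathcal M: f(x)\leqslant f(x_0)\}$ is compact.

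**THEOREM 3.1.** *Let $R$ be a retraction defined on the whole tangent bundle of a Riemannian manifold $\mathcal M$, and let $f:\mathcal M\to\mathbb R$ be of class $C^1$. Fix $\sigma,\gamma\in(0,1)$, an integer $M\geqslant 1$ and numbers $\lambda_k\in[a,b]$, where $0<a\leqslant b<\infty$. Consider a sequence*

$$x_{k+1}=R_{x_k}(\alpha_kd_k),\qquad d_k\in T_{x_k}\mathcal M,\qquad k=0,1,2,\ldots,$$

*with the following properties:*

*(a) $\langle g_k,d_k\rangle_{x_k}<0$ for all $k$;*

*(b) if $\{x_k\}_{k\in K}$ converges to a nonstationary point, then $\{d_k\}_{k\in K}$ is bounded and $\limsup_{k\in K}\langle g_k,d_k\rangle_{x_k}<0$;*

*(c) if $\{x_k\}_{k\in K}$ converges to a stationary point, then a subsequence of $\{d_k\}_{k\in K}$ tends to zero;*

*(d) $\alpha_k=\sigma^{h_k}\lambda_k$, where $h_k$ is the least integer $h\geqslant0$ for which*

$$f(R_{x_k}(\sigma^h\lambda_kd_k))\leqslant F_k+\gamma\sigma^h\lambda_k\langle g_k,d_k\rangle_{x_k}. \tag{3.1}$$

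*Then all limit points of $\{x_k\}$ are stationary.*

By (d) and (a),

$$f(x_{k+1})\leqslant F_k+\gamma\alpha_k\langle g_k,d_k\rangle_{x_k}\leqslant F_k. \tag{3.2}$$

Hence $F_{k+1}\leqslant\max\{F_k,f(x_{k+1})\}=F_k$, and $L:=\lim_k F_k$ exists in $[-\infty,\infty)$. If $\{x_k\}$ has a limit point $y$, then $L$ is finite, because $F_k\geqslant f(x_k)$ gives $L\geqslant f(y)$.

**LEMMA 3.2.** *Under the hypotheses of Theorem 3.1, let $\lim_{k\in K}x_k=y$. Then $z=\lim_{k\in K'}x_{k+1}$ exists for some $K'\subset K$, with $z=y$ if $y$ is stationary and $f(z)<L$ otherwise.*

*Proof.* Use (c) if $y$ is stationary, and (b) if it is not, to choose $K'\subset K$ along which $d_k\to d\in T_y\mathcal M$, with $d=0$ in the first case and $\langle g(y),d\rangle_y<0$ in the second. Since $0<\alpha_k\leqslant\lambda_k\leqslant b$, we may also assume that $\alpha_k\to\alpha$ and $\lambda_k\to\lambda\geqslant a$ along $K'$. Then $x_{k+1}\to z:=R_y(\alpha d)$ along $K'$. If $y$ is stationary, $z=R_y(0)=y$.

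Otherwise, by (2.1) we can fix an integer $h\geqslant0$ such that

$$f(R_y(\sigma^h\lambda d))<f(y)+\gamma\sigma^h\lambda\langle g(y),d\rangle_y.$$

By continuity, this strict inequality holds with $(x_k,\lambda_k,d_k)$ in place of $(y,\lambda,d)$ for all large $k\in K'$. Since $f(x_k)\leqslant F_k$, the integer $h$ satisfies (3.1) for these $k$. Thus $h_k\leqslant h$, and so $\alpha\geqslant\sigma^h\lambda>0$. Taking the limit in (3.2) along $K'$ gives

$$f(z)\leqslant L+\gamma\alpha\langle g(y),d\rangle_y<L.\qquad\square$$

*Proof (of Theorem 3.1).* Suppose that $y_0=\lim_{k\in K}x_k$ is nonstationary. Apply Lemma 3.2 in turn to $\{x_k\}_{k\in K},\{x_{k+1}\}_{k\in K},\ldots,\{x_{k+M-1}\}_{k\in K}$, shrinking $K$ each time. This gives limits

$$y_j=\lim_{k\in K}x_{k+j},\qquad j=1,\ldots,M.$$

By the lemma, $f(y_1)<L$, and each later $y_j$ either equals $y_{j-1}$ or satisfies $f(y_j)<L$. So $f(y_1),\ldots,f(y_M)$ are all less than $L$. This contradicts

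$$L=\lim_{k\in K}F_{k+M}=\lim_{k\in K}\,\max_{1\leqslant j\leqslant M}f(x_{k+j})=\max_{1\leqslant j\leqslant M}f(y_j).\qquad\square \tag{3.3}$$

The proof is complete. We add two remarks on the assumptions.

**REMARK 3.3.** All iterates lie in the level set $\{x: f(x)\leqslant f(x_0)\}$, since $f(x_k)\leqslant F_k\leqslant F_0=f(x_0)$. If this set is compact, as in [5], then every subsequence of $\{x_k\}$ has a limit point, and Theorem 3.1 gives $\|g_k\|_{x_k}\to0$. Without compactness, limit points need not exist.

**REMARK 3.4.** It is observed in [5] that a globally defined retraction is not essential when the level set is compact. Our proof covers this case too. Suppose that the level set is compact and that $R$ is defined on an open subset of $T\mathcal M$ containing the zero vectors and all trial steps. In Lemma 3.2, obtain the limit $z$ by compactness. If $y$ is stationary, then $\alpha_kd_k\to0$ still gives $z=y$. Otherwise, take $h$ so large that $\sigma^h\lambda d$ also lies in the domain of $R$. The rest is unchanged.

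## 4. The Riemannian Barzilai-Borwein method

The globalized BB method [5, Algorithm 1] takes $d_k=-g_k$ and chooses $\alpha_k$ by rule (d). Its trial step-length $\lambda_k$ is a BB quotient, safeguarded so that it lies in a fixed interval $[\alpha_{min},\alpha_{max}]\subset(0,\infty)$. Only this safeguard matters here.

**COROLLARY 4.1.** *Let $f$ be of class $C^1$ and let the retraction $R$ be defined on all of $T\mathcal M$. Let $x_{k+1}=R_{x_k}(-\alpha_kg_k)$, where $\alpha_k$ is given by rule (d) with $d_k=-g_k$ and $\lambda_k\in[\alpha_{min},\alpha_{max}]\subset(0,\infty)$. Then either some iterate is stationary, or the sequence is infinite and all its limit points are stationary.*

*Proof.* As long as $g_k\neq0$, property (a) holds and the backtracking terminates by (2.1). If $x_k\to y$ along $K$, then $d_k\to-g(y)$ and $\langle g_k,d_k\rangle_{x_k}\to-\|g(y)\|_y^2$ along $K$. This gives (b) and (c), so Theorem 3.1 applies. $\square$

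## 5. Conclusions

The convergence theorem of [5] follows from a description of one step of the method in the limit. A stationary point stays fixed, and any other point is sent below the limiting reference value $L$. The memory of the line-search is then handled by the single identity (3.3). Compactness of the level set guarantees that limit points exist, but with a globally defined retraction it is not needed to show that they are stationary.
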